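\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newenvironment{proof}{\par\noindent{\em Proof:\/}\ }{\hfill qed\par\medskip}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Memoryless Swarms under Broadcast Control:\\ a Sharp Bound for Never Losing Neighbors\\ and Optimal Gathering Times in the Plane}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\tableofcontents

\begin{abstract}
Anonymous, memoryless agents with limited visibility move in continuous time and sense their neighbors exactly. Each chooses a velocity of norm at most $1$, and an unknown, changing set of leaders adds a broadcast velocity $u$ to this choice. We give explicit local rules of sliding mode type under which no visibility link is ever lost, provided that $\|u\|\le 2(1-\eps)$ for some $\eps>0$. The bound does not depend on the number of agents $n$, the graph or the leaders. It is sharp, since for $\|u\|>2$ even a central controller cannot guarantee connectivity. Under the same bound every connected swarm gathers to a point. If the agents have compasses and their speed is bounded along each axis separately, the guaranteed gathering time equals the best that a central controller can guarantee, from every connected configuration. For planar agents with a Euclidean speed bound, range $R$ and no compasses, the time is $O(nR/\eps)$, which is optimal in the worst case. In every fixed dimension it is $O(nR\log^2n/\eps)$. Once gathered, the swarm can be steered in open loop at unit speed by a broadcast of norm $2$, as long as at least one agent detects it and at least one does not.
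\end{abstract}

\section{Introduction}

Segall and Bruckstein \cite{SB} proposed to guide a swarm by broadcasting a velocity that only some randomly selected agents detect. All agents run a local gathering rule, and those that detect the signal add it to their motion. The scheme works as long as the visibility graph stays connected. For their two linear rules they found bounds on the signal that keep a complete graph complete. For incomplete graphs their conditions depend on the current topology, which the controller does not know. They left open the problem of a general guarantee, and suggested studying nonlinear gathering rules.

We give such a guarantee, with the best possible constant. Suppose that each agent's own velocity has norm at most $1$, and that the broadcast satisfies $\|u\|\le2(1-\eps)$. In the continuous time model defined below we construct memoryless local rules, independent of $n$ and $\eps$, with the following properties. They hold for \emph{every} schedule of leaders, and hence surely for a random one.
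\begin{itemize}
\item No link is ever lost (Theorem \ref{T-friends}). The constant $2$ cannot be increased by any rule, local or not (Theorem \ref{T-limit}).
\item With compasses and a speed bound on each axis, every connected swarm gathers within exactly the time that a central controller needs against the worst broadcast (Theorem \ref{T-cube}).
\item With a Euclidean speed bound and no compasses, every connected planar swarm gathers in time $O(NR/\eps)$. Here $N\le n$ is the number of sets of diameter $R/4$ needed to cover the initial positions. This order is optimal in the worst case (Theorem \ref{T-plane}). In any fixed dimension we obtain $O(nR\log^2n/\eps)$ (Theorem \ref{T-dim}).
\end{itemize}
After gathering, the broadcast may be raised to norm $2$. With the Euclidean bound the swarm then moves with velocity exactly $u/2$, whenever it contains both a leader and a follower (Theorem \ref{T-steer}). Thus one anonymous leader can move arbitrarily many agents at their top speed. Under the uniform rule of \cite{SB}, one leader produces the velocity $u/n$.

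\subsection{Statement of problem}

There are $n\ge2$ point agents at positions $p_1,\dots,p_n\in\RR^d$, the main case being $d=2$. Several agents may occupy the same point. We write $r_{ij}=|p_i-p_j|$ for the Euclidean distance. Agents $i$ and $j$ are \emph{neighbors}, or \emph{linked}, if $r_{ij}<R$. The links form the \emph{visibility graph}. The swarm is \emph{gathered} if all positions coincide.

An agent senses the current relative positions of its neighbors, with multiplicities, and its local rule uses nothing else. It has no label, no memory and no means of communication. In particular it cannot tell a link that has just appeared from one that is about to break.

The local velocity $v_i$ must lie in the unit ball $K$ of a norm $\|\cdot\|$. Two cases are of main interest:
\begin{itemize}
\item the \emph{cube} $K=[-1,1]^d$, for agents with compasses and decoupled axes, as in \cite{SB};
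\item the \emph{Euclidean ball}, for which our local rules need no compass.
\end{itemize}
We write $\|g\|_*=\max_{v\in K}v\cdot g$ and fix $a>0$ with $\|g\|_*\ge a|g|$ for all $g$. In both main cases $a=1$.

\subsection{The dynamics of the agents}

The agents move according to
\begin{equation}\label{dyn}
\dot p_i=v_i+b_i(t)\,u(t),\qquad v_i\in K,
\end{equation}
where $b_i(t)=1$ if $i$ is a leader at time $t$, and $b_i(t)=0$ if it is a follower. The functions $b_i$ and $u$ are measurable and otherwise arbitrary. Except in Sections \ref{S-limit} and \ref{S-steer} we assume that, for some $\eps\in(0,1]$,
\begin{equation}\label{bound}
\|u(t)\|\le2(1-\eps)\quad\text{for all }t.
\end{equation}

As in \cite{SB}, agent $i$ forms a weighted sum of the relative positions of its neighbors,
\[
G_i(p)=\sum_j\sigma_{ij}(p)\,(p_j-p_i).
\]
We use different influences $\sigma_{ij}$, defined in (\ref{pair}) and (\ref{screen}). The agent then takes the velocity that advances fastest along $G_i$:
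\begin{equation}\label{rule}
v_i\in K,\qquad v_i\cdot G_i=\|G_i\|_* .
\end{equation}
For the ball this is $v_i=G_i/|G_i|$. For the cube, each coordinate of $v_i$ is the sign of that coordinate of $G_i$.

A \emph{solution} is a Lipschitz curve $p(t)$ that satisfies (\ref{dyn}) and (\ref{rule}) for almost every $t$. Where (\ref{rule}) leaves a choice, as at $G_i=0$, every choice is allowed. This is the usual convention for sliding modes. Solutions exist for all time (Theorem \ref{T-exist}), and our results hold for all of them.

\textbf{\textit{Note}} that $G_i$ is always computed from the true visibility graph. We do not convexify the dynamics across $r_{ij}=R$, and we make no claim about sampled or noisy sensing.

\subsection{Literature survey and contribution}

The closest work falls into five groups.
\begin{enumerate}
\item \underline{Broadcast guidance}\\
The model is that of \cite{SB}, with a bound on the local velocity and a strict inequality in the definition of a link. Barel, Manor and Bruckstein \cite{BMB} steer a randomly drifting swarm by a stop signal heard by all. Koifman, Barel and Bruckstein \cite{KBB} use random leaders. They keep the swarm connected by clipping each step, guidance included, to allowable regions of the kind introduced in \cite{Ando}, and they study the resulting motion by simulation. Here the broadcast is never clipped, and gathering and steering are proved.

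\item \underline{Potentials that preserve connectivity}\\
We take the idea of influences that blow up at range $R$ from Ji and Egerstedt \cite{JE}, who admit new links by hysteresis, a form of memory. Dimarogonas and Johansson \cite{DJ} obtain bounded controls. Boskos and Dimarogonas \cite[Proposition 3.1]{BD} allow additive inputs on a fixed graph. Their bound on the inputs depends on $n$ and on the algebraic connectivity, and the initial links need a margin that depends on their number. Disturbance rejection with preserved connectivity is also treated in \cite{FSH,SLKZ}. We know of no earlier result for memoryless agents of bounded speed with a tolerance that is both sharp and independent of the graph.

\item \underline{Normalized and signed gradient flows}\\
Rules of the form (\ref{rule}) were studied by Cort\'es \cite{Cortes} for consensus on a given graph. The short argument on extreme agents in Theorem \ref{T-cube} is the standard one for his signed flow. What is new is that full speed can be kept while all links are protected against the broadcast.

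\item \underline{Gathering without input}\\
Planar continuous time rules appear in \cite{GWB,BB}. The rule of \cite{GWB} takes time $O(n)$, and also $O(D\log D)$ for large diameter $D$ \cite{DKKM}. Braun, Castenow and Meyer auf der Heide \cite{BCM} prove $O(Dn^{3/2})$ in three dimensions. These results concern undisturbed agents, whose convex hull never grows. We obtain linear time in the plane, and nearly linear time in higher dimensions, under a broadcast that can enlarge the hull.

\item \underline{Unions of discs}\\
The total angle of the boundary arcs of a union of discs is monotone under smooth expansions of the centers. This is due to Bollob\'as \cite{Bol} for equal radii; see Bezdek and Connelly \cite[Theorem 3]{BC}, based on a formula of Csik\'os \cite{Csi}, for general radii. Our planar rule descends this quantity, averaged over suitably distributed random radii. The averaging makes the forces continuous while keeping them singular at range $R$.
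\end{enumerate}

\subsection{Paper outline}

Section \ref{S-limit} gives the limits that no rule can pass. Section \ref{S-friends} proves that links are preserved, Section \ref{S-gather} bounds the gathering time, and Section \ref{S-steer} treats steering. Section \ref{S-sum} lists open problems. The appendices prove the existence of solutions and the regularity of the planar influences.

\section{Limits that hold for every rule}\label{S-limit}

Let $W=\max_{i,j}\|p_i(0)-p_j(0)\|$.

\begin{theorem}\label{T-limit}
For every initial configuration and every $U\ge0$ there are a constant broadcast with $\|u\|=U$ and a single fixed leader such that, however the velocities $v_i(t)\in K$ are chosen,
\begin{itemize}
\item[a)] if $U>2$, the visibility graph is eventually disconnected;
\item[b)] if $U=2(1-\eps)<2$, the swarm is not gathered before time $W/(2\eps)$.
\end{itemize}
\end{theorem}
\begin{proof}
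Choose $i\ne j$ that attain $W$. Let $j$ be the leader, and let $u$ point along $p_j(0)-p_i(0)$, or anywhere if $W=0$. Then
\[
p_j(t)-p_i(t)=\big(p_j(0)-p_i(0)+tu\big)+\int_0^t(v_j-v_i),
\]
so $\|p_j(t)-p_i(t)\|\ge W+(U-2)t$. This gives b). It also gives a), since a connected swarm has diameter less than $nR$.
\end{proof}

\textbf{\textsf{Example}}: The linear rules of \cite{SB} can lose connectivity even for $u=0$, so a change of rule is needed. On a line, put nine agents at $-\ell$, one at $0$ and three at $\ell$, with $\ell$ just below $R$. With uniform influence the middle agent starts with velocity $-6\ell$ and the right group with $-\ell$. With scaled influence these velocities are $-\ell/2$ and $-\ell/3$. In both cases the right group is left behind.

\section{Conditions for never losing friends}\label{S-friends}

Scaling space and time by the same factor does not change velocities. In the definitions and proofs we therefore take $R=2$.

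\subsection{Definitions}

\begin{itemize}
\item $E(t)$ is the set of links at time $t$, and $D=\max_{i,j}r_{ij}$ is the diameter.
\item $e_{ij}=(p_j-p_i)/r_{ij}$, with $e_{ij}=0$ if $r_{ij}=0$.
\item $f_{ij}=\sigma_{ij}r_{ij}$ is the \emph{tension} of the pair, so that $G_i=\sum_jf_{ij}e_{ij}$.
\item $F=\sum_i|G_i|$ is the \emph{total force}.
\end{itemize}

\begin{definition}
The influences are \emph{admissible} if the following hold for each $n$.
\begin{itemize}
\item[\rm(A1)] The tension $f_{ij}=f_{ji}$ is positive if $0<r_{ij}<2$ and zero otherwise. It is continuous in $p$ on $\{r_{ij}<2\}$. It depends only on the positions of $i$ and its neighbors, and is invariant under isometries and relabeling.
\item[\rm(A2)] There is a continuous $\tau:(0,2)\to(0,\infty)$, with $\tau(r)\to\infty$ as $r\to2$, such that whenever $r_{ij}(p^*)=2$, the ratio $f_{ij}(p)/\tau(r_{ij})$ has a limit in $(0,\infty)$ as $p\to p^*$ within $\{r_{ij}<2\}$.
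\item[\rm(A3)] There is a bounded, continuous, translation invariant \emph{energy} $\Phi(p)$ such that
\[
\Phi(p(t_2))-\Phi(p(t_1))=-\int_{t_1}^{t_2}\sum_iG_i\cdot\dot p_i\,dt
\]
along every Lipschitz curve whose visibility graph is constant on $[t_1,t_2]$.
\end{itemize}
\end{definition}

The tension is unbounded near range $2$, but the energy is continuous there. A new link therefore brings in no energy, and no hysteresis is needed.

Our first example is the \emph{pairwise influence}
\begin{equation}\label{pair}
f_{ij}=\tau(r_{ij}),\qquad \tau(r)=\frac1{\log(4/r)\,\sqrt{2-r}}\qquad(0<r<2).
\end{equation}
This $\tau$ is increasing and integrable, and it tends to $0$ at $0$. Hence (\ref{pair}) is admissible, with
\[
\Phi=\sum_{i<j}\varphi(\min\{r_{ij},2\}),\qquad \varphi(r)=\int_0^r\tau .
\]
The simpler choice $\sigma_{ij}=(4-r_{ij}^2)^{-1/2}$ is admissible for the same reasons.

\subsection{Preservation of links}

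Tensions may cancel at a given agent. The next lemma shows that they cannot cancel everywhere.

\begin{lemma}\label{L-force}
Let $f_{ij}=f_{ji}\ge0$ be any numbers, zero when $r_{ij}=0$, and define $G_i$ and $F$ from them. Then
\begin{itemize}
\item[a)] $F\ge\sum_jf_{kj}$ for every agent $k$;
\item[b)] $F\ge L^{-1}\sum f_{ij}r_{ij}$, where the sum is over the pairs that lie in any given closed ball of radius $L$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $X:\RR^d\to\RR^d$ satisfy $|X|\le1$ and $(X(x)-X(y))\cdot(x-y)\ge0$. Then
\[
F\ge-\sum_iG_i\cdot X(p_i)=\sum_{i<j}f_{ij}\,e_{ij}\cdot\big(X(p_j)-X(p_i)\big),
\]
and every term on the right is nonnegative. For a), take $X(x)=(x-p_k)/|x-p_k|$ with $X(p_k)=0$. For b), put the origin at the center of the ball and let $X$ be $1/L$ times the nearest point projection onto the ball.
\end{proof}

Links are preserved even if (\ref{rule}) is relaxed to
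\begin{equation}\label{relaxed}
v_i\in K,\qquad v_i\cdot G_i\ge\|G_i\|_*-\theta
\end{equation}
for a constant $\theta\ge0$. This includes single valued saturated laws, such as $v_i=G_i/\max\{|G_i|,\theta\}$ with $\theta>0$ for the ball.

\begin{theorem}\label{T-friends}
Let the influences be admissible and let (\ref{bound}) hold. Along every Lipschitz curve that satisfies (\ref{dyn}) and (\ref{relaxed}) almost everywhere, $E(s)\subseteq E(t)$ for all $s\le t$.
\end{theorem}
\begin{proof}
Call a time $s$ bad if some link of $E(s)$ is absent at a later time. Suppose that bad times exist, and choose a bad time $t_0$ with $|E(t_0)|$ maximal. Let $t_1>t_0$ be the first time at which a pair in $E(t_0)$ has distance $2$, and let $Z$ be the set of these pairs. Each $t\in[t_0,t_1)$ is bad and satisfies $E(t)\supseteq E(t_0)$. By maximality the graph is constant on $[t_0,t_1)$.

For $ij\in Z$ let $\kappa_{ij}$ be the limit in (A2) at $p(t_1)$. For $t<t_1$ close to $t_1$ define
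\[
H_i=\sum_{j:\,ij\in Z}\kappa_{ij}\tau(r_{ij})e_{ij},\qquad
S=\sum_{ij\in Z}\kappa_{ij}\tau(r_{ij}),\qquad
V=\sum_{ij\in Z}\kappa_{ij}\int_1^{r_{ij}}\tau .
\]
As $t\uparrow t_1$ we have $S\to\infty$. The tensions of the links outside $Z$ stay bounded by (A1), so $G_i=H_i+o(S)$. Lemma \ref{L-force}a gives $\sum_i|H_i|\ge S/|Z|$.

By (\ref{relaxed}),
\[
H_i\cdot v_i\ge\|H_i\|_*-\theta-2\|G_i-H_i\|_* .
\]
Since $\sum_iH_i=0$, we may subtract $u/2$ from every velocity:
\begin{equation}\label{half}
\sum_iH_i\cdot b_iu=\sum_i\big(b_i-\tfrac12\big)H_i\cdot u\ \ge\ -(1-\eps)\sum_i\|H_i\|_* .
\end{equation}
Therefore, almost everywhere,
\[
\dot V=-\sum_iH_i\cdot\dot p_i\le-\frac{a\eps}{|Z|}\,S+o(S).
\]
So $V$ decreases on some interval $(t',t_1)$. But all distances in $Z$ are less than $2$ there and tend to $2$. Hence $V$ is strictly smaller than its limit at $t_1$, which is a contradiction.
\end{proof}

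\subsection{Decay of the energy}

Let $\Phi_0$ be the common energy of the gathered configurations.

\begin{lemma}\label{L-decay}
Let the influences be admissible.
\begin{itemize}
\item[a)] $\Phi(p)\ge\Phi_0$, with equality only if $p$ is gathered.
\item[b)] Along a solution that satisfies (\ref{bound}), $\Phi$ is nonincreasing and $\dot\Phi\le-a\eps F$ almost everywhere. This also holds with $\eps=0$ on any interval in which no link is lost.
\end{itemize}
\end{lemma}
\begin{proof}
a) Along the curve $\lambda p$, $0\le\lambda\le1$, the graph changes finitely often. Between the changes, $\frac{d}{d\lambda}\Phi(\lambda p)=\sum_{i<j}f_{ij}(\lambda p)\,r_{ij}(p)\ge0$. If $p$ is not gathered, this is positive for small $\lambda>0$.

b) No link is lost, so the graph changes finitely often. Between the changes, (A3), (\ref{rule}) and the computation (\ref{half}) with $G_i$ in place of $H_i$ give $\dot\Phi\le-\eps\sum_i\|G_i\|_*$. At the changes $\Phi$ is continuous.
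\end{proof}

The following theorem is proved in Appendix \ref{A-exist}.

\begin{theorem}\label{T-exist}
For admissible influences, any initial configuration, and any measurable $b_i$ and $u$ satisfying (\ref{bound}), there is a solution on $[0,\infty)$.
\end{theorem}

\section{Gathering under the broadcast}\label{S-gather}

In this section the initial graph is connected and (\ref{bound}) holds. The graph then stays connected by Theorem \ref{T-friends}. Once the swarm is gathered, it stays so by Lemma \ref{L-decay}.

\subsection{Agents with compasses and decoupled axes}

\begin{theorem}\label{T-cube}
Let $K=[-1,1]^d$, let the influences be admissible and let (\ref{bound}) hold. Every solution that starts from a connected configuration is gathered by time $W/(2\eps)$. No controller can guarantee a smaller time from that configuration.
\end{theorem}
\begin{proof}
Fix a coordinate $x$. At almost every time, all the $x_i$ and the Lipschitz functions $x_{\max}=\max_ix_i$ and $x_{\min}=\min_ix_i$ are differentiable. At such a time $\dot x_i=\dot x_{\max}$ for \emph{every} $i$ that attains the maximum.

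Suppose that $x_{\max}>x_{\min}$. By connectivity, one of the agents $i$ that attain the maximum has a neighbor with a smaller coordinate. By (A1) the $x$ component of $G_i$ is negative, so $\dot x_{\max}=-1+b_iu_x$. Similarly $\dot x_{\min}=1+b_ju_x$ for some $j$. Thus $x_{\max}-x_{\min}$, which starts at a value at most $W$, falls at rate at least $2-|u_x|\ge2\eps$ while it is positive. The last claim is Theorem \ref{T-limit}b.
\end{proof}

\subsection{Planar agents without compasses - Screened influence}\label{S-plane}

The previous argument fails for the Euclidean ball. An extreme agent may spend nearly all its speed along the boundary of the swarm, while the broadcast pushes it outward. We use the energy instead.

By Lemma \ref{L-decay}, linear time will follow from an energy of size $O(n)$ whose total force is bounded below until the swarm is small. A pairwise energy has size of order $n^2$. To reduce it, we let the other agents screen the interaction of a pair. In this subsection $d=2$, and $c,C$ denote positive absolute constants.

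\subsubsection{The influences}

Let $\chi(z)=\min\{z^{1/8},\frac12\}$ for $z>0$ and $\chi(z)=0$ for $z\le0$. For $x\in\RR^2$ put $z_k=1-|x-p_k|^2$. The \emph{screened influence} is
\begin{equation}\label{screen}
\sigma_{ij}=\int_{\RR^2}\chi'(z_i)\,\chi'(z_j)\prod_{k\ne i,j}\big(1-\chi(z_k)\big)\,dx
\end{equation}
if $p_i\ne p_j$, and $\sigma_{ij}=0$ otherwise. The integrand vanishes unless $|x-p_i|<1$, and agent $k$ affects it only where $|x-p_k|<1$. Hence (\ref{screen}) involves only the neighbors of $i$. The next lemma is proved in Appendix \ref{A-adm}.

\begin{lemma}\label{L-adm}
The screened influence is admissible, with energy
\begin{equation}\label{energy}
\Phi=\frac12\int_{\RR^2}\sum_i\chi'(z_i)\prod_{k\ne i}\big(1-\chi(z_k)\big)\,dx .
\end{equation}
\end{lemma}

The rule is deterministic, but it has a useful description in terms of random discs. Let $\xi_1,\dots,\xi_n$ be independent and uniform on $[0,1]$. If $\xi_k<\frac12$, draw a closed disc of radius $\rho_k=(1-\xi_k^8)^{1/2}\in(0.99,1]$ about $p_k$. Otherwise agent $k$ has no disc. A point $x$ lies in a disc of agent $k$ with probability $\chi(z_k)$. In particular,
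\begin{equation}\label{tail}
\PP(k\text{ has a disc and }\rho_k\ge1-s)\ge\chi(s)\ge\tfrac12s^{1/8}\qquad(0<s\le1).
\end{equation}
Almost surely no two circles coincide or are tangent, and no three pass through one point.

Call a point of a circle \emph{exposed} if it lies in the interior of no disc. Let $\Theta$ be the total angle of the exposed arcs, each measured from its own center. In polar coordinates about $p_i$ we have $dx=\frac12\,dz_i\,d\alpha$, so
\begin{equation}\label{angle}
\Phi=\tfrac14\,\EE\,\Theta .
\end{equation}

A \emph{vertex} is an exposed crossing point $x$ of two circles. Let $r(x)$ be the distance between their centers, and let $h(x)\le1$ be the distance from $x$ to the line through the centers. On each side of the line $p_ip_j$ the map $x\mapsto(z_i,z_j)$ is injective, with Jacobian of absolute value $4r_{ij}h$. Changing variables in (\ref{screen}) gives
\begin{equation}\label{vertex}
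f_{ij}=\frac14\,\EE\sum_{x\text{ a vertex of }i,j}\frac1{h(x)} .
\end{equation}
If $r(x)\ge2-s$, where $0<s\le2$, then
\begin{equation}\label{height}
h(x)^2\le1-r(x)^2/4\le s .
\end{equation}

\subsubsection{Upper bound on the energy}

\begin{lemma}\label{L-upper}
If the agents are covered by $N$ sets of diameter at most $\frac12$, then $\Phi\le\pi N$. If $D\le\frac12$, then $\Phi-\Phi_0\le\pi D$.
\end{lemma}
\begin{proof}
Let $D\le\frac12$ and suppose that there is at least one disc. Every disc contains $p_1$ in its interior, so each ray from $p_1$ contains exactly one exposed point. On circle $k$, let $\alpha$ be the polar angle about $p_k$ and let $\psi$ be the polar angle about $p_1$. Then
\[
\frac{d\psi}{d\alpha}=\frac{(x-p_k)\cdot(x-p_1)}{|x-p_1|^2}
=\frac12+\frac{\rho_k^2-r_{1k}^2}{2|x-p_1|^2}\ge\frac{\rho_k}{\rho_k+r_{1k}}\ge\frac1{1+2D}.
\]
Hence $\Theta\le2\pi(1+2D)$. With the same radii and all centers equal, $\Theta=2\pi$. The second claim now follows from (\ref{angle}).

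For the first claim, split the agents into at most $N$ groups of diameter at most $\frac12$. Deleting the other groups can only enlarge the exposed arcs of a given group. So each group contributes at most $4\pi$ to $\Theta$.
\end{proof}

\subsubsection{Lower bound on the total force}

Screening can make each single tension very small. The main estimate is that the total force remains large, uniformly in $n$.

\begin{lemma}\label{L-lower}
Every connected configuration satisfies $F\ge c\min\{1,D\}^{1/4}$.
\end{lemma}
\begin{proof}
Assume $D>0$. Let $U$ be a connected component of the union of the random discs. Its outer boundary is a closed curve made of circular arcs that meet at vertices. This curve contains both ends of a diameter of $U$. The centers of the arcs that carry these two ends are at least $\operatorname{diam}U-2$ apart. Following the curve from one end to the other, the triangle inequality gives
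\[
\sum_{x\text{ a vertex of }U}r(x)\ge\operatorname{diam}U-2 .
\]
All agents lie in a ball of radius $D$. By Lemma \ref{L-force}b, (\ref{vertex}) and $h\le1$,
\begin{equation}\label{diam}
F\ge\frac1{4D}\,\EE\sum_U(\operatorname{diam}U-2)_+ .
\end{equation}
Put $\delta=1/100$, and call a pair \emph{medium} if $\delta\le r_{ij}\le2-\delta$. There are three cases.

\medskip\noindent\textbf{Case 1: $D\le1$.}
Take two agents at distance $D$. By (\ref{tail}), with probability at least $cD^{1/4}$ both have discs of radius at least $1-D/4$. These discs overlap, and their union has diameter at least $2+D/2$. So (\ref{diam}) gives $F\ge cD^{1/4}$.

\medskip\noindent\textbf{Case 2: $D>1$, and the ball of radius $3$ about every agent contains a medium pair.}
Choose coordinates in which two agents are at $(0,0)$ and $(D,0)$. By connectivity, for each $l=0,\dots,\lfloor D/12\rfloor$ some agent has abscissa in $(12l-2,12l]$. Fix a medium pair within distance $3$ of it. The abscissas of this pair lie in $(12l-5,12l+3]$.

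Call the pair \emph{active} if both agents have discs of radius at least $1-\delta/4$. This has probability at least $c$. The two discs of an active pair overlap, and their union has diameter at least $2+\delta/2$. A component that contains $k\ge2$ active pairs has diameter at least $12(k-1)-8\ge2k$. Thus a component with $k$ active pairs contributes at least $k\delta/2$ to the sum in (\ref{diam}). We fixed at least $D/12$ pairs, so $F\ge c$.

\medskip\noindent\textbf{Case 3: $D>1$, and the ball of radius $3$ about some agent $o$ contains no medium pair.}
Let $A$ be the set of agents at distance less than $\delta$ from $p_o$. It is not the whole swarm. Choose $i\in A$ and $j\notin A$ at minimal distance, and write $r_{ij}=2-s$. Connectivity gives $s>0$. The pair $o,j$ is not medium, so $r_{oj}>2-\delta$ and $s<2\delta$. Let $B$ be the set of agents at distance less than $\delta$ from $p_j$. It is disjoint from $A$, so all distances between $A$ and $B$ are at least $2-s$.

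Let $U_A$ and $U_B$ be the unions of the discs of $A$ and of $B$, and let $m=(p_i+p_j)/2$. A point $x\in U_A\cap U_B$ is within $1+2\delta$ of both $p_i$ and $p_j$. By the parallelogram law,
\begin{equation}\label{mid}
|x-m|^2\le(1+2\delta)^2-(1-\delta)^2<\tfrac1{16}.
\end{equation}
No disc of an agent $k\notin A\cup B$ contains $x$. Otherwise $|p_k-m|\le\frac54$, so $p_k$ lies within distance $3$ of $p_o$. Since there are no medium pairs there, $r_{ko}$ and $r_{kj}$ exceed $2-\delta$, and $r_{ki}>2-2\delta$. The parallelogram law then gives $|p_k-m|^2>(2-2\delta)^2-1>\frac{25}{16}$, a contradiction.

With probability at least $cs^{1/4}$, both $i$ and $j$ have discs of radius at least $1-s/4$. Then $U_A\cap U_B$ is nonempty. Regard the line $p_ip_j$ as horizontal, and let $x$ be a highest point of $U_A\cap U_B$. If $x$ were interior to a disc of $B$, it would be the top point of a disc of $A$. It would then lie directly above a center within $2\delta$ of $p_i$, contrary to (\ref{mid}). For the same reason $x$ is not interior to a disc of $A$. So $x$ is a vertex formed by a circle of $A$ and a circle of $B$. By (\ref{vertex}) and (\ref{height}),
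\[
\sum_{k\in A,\ l\in B}f_{kl}\ge c\,s^{1/4}s^{-1/2}\ge c .
\]
All these pairs have length at least $1$ and lie within distance $3$ of $p_o$. Lemma \ref{L-force}b gives $F\ge c$.
\end{proof}

\subsubsection{The gathering time}

\begin{theorem}\label{T-plane}
Let $d=2$, let $K$ be the Euclidean unit disc, let the influence be screened and let (\ref{bound}) hold. Suppose that the initial configuration is connected and is covered by $N$ sets of diameter $R/4$; one can always take $N\le n$. Then every solution keeps all its links and is gathered by time $CNR/\eps$, where $C$ is an absolute constant.

For every $n$ there is a connected configuration from which no controller can guarantee a time smaller than $(n-1)R/(4\eps)$.
\end{theorem}
\begin{proof}
Links are kept by Lemma \ref{L-adm} and Theorem \ref{T-friends}. Let $y=\Phi-\Phi_0$. By Lemma \ref{L-upper}, $y(0)\le\pi N$ and $D\ge\min\{\frac12,y/\pi\}$. Lemmas \ref{L-decay} and \ref{L-lower} now give
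\[
\dot y\le-c\,\eps\min\{1,y\}^{1/4}.
\]
So $y$ vanishes by time $(\pi N+\frac43)/(c\eps)$, and then the swarm is gathered. For the lower bound, put the agents on a line at spacing $R/2$ and apply Theorem \ref{T-limit}b.
\end{proof}

Since $N$ is bounded for swarms that start in a fixed region, their gathering time is bounded independently of the number of agents.

\subsection{Any dimension - Pairwise influence}

\begin{theorem}\label{T-dim}
Let the influence be (\ref{pair}) and let (\ref{bound}) hold. Every solution that starts from a connected configuration in $\RR^d$ is gathered by time $CnR\log^2n/\eps$, where $C$ depends only on $d$ and $K$.
\end{theorem}
\begin{proof}
Here $c$ and $C$ depend only on $d$ and $K$. Let $M\ge2$ be the size of a largest clique $A$ of the current graph, and let $i,j\in A$ be at distance $\eta>0$. Each member of $A$ is at distance at least $\eta/2$ from $i$ or from $j$. By Lemma \ref{L-force}a,
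\begin{equation}\label{clique}
F\ge\frac M2\,\tau(\eta/2)\ge\frac{cM}{\log(8/\eta)} .
\end{equation}

\noindent\textbf{While the graph is incomplete.}
Some $k\notin A$ is linked to some $j\in A$. By maximality, $k$ is not linked to some $i\in A$. With $\eta=r_{ij}$ we have $2-\eta\le r_{jk}<2$. If $\eta<M^{-2}$, then $F\ge\tau(2-\eta)\ge\eta^{-1/2}>M$. Otherwise we use (\ref{clique}). In both cases $F\ge cM/\log n$.

Let $\Psi=\binom n2\varphi(2)-\Phi$, so that $0\le\Psi\le\varphi(2)|E|$. The neighbors of an agent can be covered by $C$ sets of diameter less than $2$, and each of these is a clique. Hence $\Psi\le CnM$, and Lemma \ref{L-decay} gives
\[
\frac d{dt}\log\Big(1+\frac\Psi n\Big)\ge\frac{c\,\eps}{n\log n}.
\]
The logarithm on the left lies between $0$ and $C\log n$. So the graph is complete by time $Cn\log^2n/\eps$, and it stays complete.

\medskip\noindent\textbf{Once the graph is complete.}
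Let $y=\Phi/(n^2\varphi(2))$. Since $\varphi$ is convex, $y\le D/4\le\frac12$. Applying (\ref{clique}) with $M=n$ and $\eta=D$ gives $\dot y\le-c\eps/(n\log(2/y))$ while $y>0$. As $\log(2/y)$ is integrable at $0$, $y$ vanishes within a further time $Cn/\eps$.
\end{proof}

\section{Steering the gathered swarm}\label{S-steer}

\begin{theorem}\label{T-steer}
Let the influences be admissible, let the swarm be gathered at time $T$, and let $\|u(t)\|\le2$ for $t\ge T$. Then solutions exist on $[T,\infty)$, and all of them stay gathered. Suppose also that at almost every time there is at least one leader and at least one follower. Let $\nu(t)$ be the common velocity of the agents.
\begin{itemize}
\item[a)] For the ball, $|\nu-u/2|^2\le1-|u|^2/4$. For the cube, $|\nu_x-u_x/2|\le1-|u_x|/2$ in each coordinate $x$.
\item[b)] If $u(t)/2$ is always an extreme point of $K$, the solution is unique and $\nu=u/2$.
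\item[c)] Let $\gamma$ be a Lipschitz path with $\gamma(T)=p_1(T)$ and $\|\dot\gamma\|\le1$, and let $s>0$. There is a piecewise constant broadcast, independent of $n$ and of the leaders, for which $\|p_i(t)-\gamma(t)\|\le2s$ for all $i$ and all $t\ge T$.
\end{itemize}
\end{theorem}
\begin{proof}
In a gathered configuration all $G_i$ vanish, so $\dot p_i=u/2$ defines a solution, with $v_i=\pm u/2\in K$. Along any solution, Lemma \ref{L-decay} with $\eps=0$ shows that the swarm is gathered for as long as the graph is complete. By continuity the graph then stays complete forever.

A follower gives $\nu\in K$, and a leader gives $u-\nu\in K$. The midpoint of these two points of $K$ is $u/2$. This proves b), and it proves a) by the parallelogram law for the ball and coordinatewise for the cube.

For c), cut time into intervals of length $s$. The mean velocity of $\gamma$ over an interval lies in $K$, so it is a finite convex combination $\sum_l\lambda_lw_l$ of extreme points. During that interval broadcast each $2w_l$ for time $\lambda_ls$. By b), the swarm meets $\gamma$ at the end of each interval, and in between both move at speed at most $1$.
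\end{proof}

Part a) also covers the range (\ref{bound}). For the ball, a broadcast with $|u|=2(1-\eps)$ gives the velocity $u/2$ up to an error $\sqrt{2\eps}$. For $|u|\le1$ the theorem guarantees no motion. Slow motion should therefore be produced by alternating strong signals, as in c).

\section{Summary and directions for future research}\label{S-sum}

With exact sensing in continuous time, memoryless local rules preserve all links under any broadcast that stays uniformly below twice the agents' own speed. No controller can guarantee connectivity above that value. Connected swarms gather in the optimal guaranteed time when the axes are decoupled, and in time of optimal worst case order in the Euclidean plane.

The proofs of Theorems \ref{T-friends}--\ref{T-dim} use the broadcast only through the inequality $\|b_iu-u/2\|\le1-\eps$. They therefore also hold when $b_iu$ is replaced by arbitrary measurable disturbances $w_i(t)$ with $\|w_i(t)-w(t)\|\le1-\eps$, for a common bounded measurable $w$.

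Three questions remain open. The first is whether the factor $\log^2n$ can be removed for the ball in dimension $d\ge3$. The second is whether, for the ball, a memoryless rule can gather in time proportional to the initial diameter for each fixed $\eps>0$. The third is what can be guaranteed when sensing is sampled or unreliable near range $R$, and how much memory this requires.

\appendix

\section{Existence of solutions}\label{A-exist}

We prove Theorem \ref{T-exist}. It suffices to construct a solution on $[0,1]$ from any initial configuration, and then to repeat. We use the following standard fact \cite[\S7]{Fil}. Suppose that a set valued map on an open subset of $\RR\times\RR^m$ is bounded and upper semicontinuous, with nonempty compact convex values. Then the corresponding differential inclusion has a solution through every point, and this solution continues until it approaches the boundary of the open set, or for all time.

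\paragraph{Approximate solutions.}
Let $\Omega$ be the open set of configurations with no pair at distance exactly $2$. By (A1), all $G_i$ are continuous on $\Omega$. After the substitution $q_i=p_i-\int_0^tb_iu$, the fact above applies to (\ref{dyn}), (\ref{rule}) in $\Omega$.

Fix $\eta>0$ and follow such a solution. Whenever the configuration is outside $\Omega$, including at time $0$, contract it about its centroid by a factor in $(1-\eta,1)$ that puts it in $\Omega$, and continue. By Theorem \ref{T-friends}, no link is lost between contractions. Each contraction keeps all links and creates a new one, so there are fewer than $n^2$ contractions. We obtain a curve $p^\eta$ with a nondecreasing set of links and
\[
p_i^\eta(t)=p_i(0)+\int_0^t(v_i^\eta+b_iu)+O(\eta).
\]
Since $\Phi$ is bounded, Lemma \ref{L-decay} applied to each piece shows that $\int_0^1F(p^\eta)\,dt$ is bounded independently of $\eta$.

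\paragraph{Passage to the limit.}
Choose a sequence $\eta\to0$ along which $v^\eta$ converges weakly in $L^2$ to some $v$, and along which the time at which each pair becomes linked converges in $[0,1]\cup\{\infty\}$. Then $v_i\in K$ almost everywhere, and $p^\eta$ converges pointwise to a Lipschitz curve $p$ that satisfies (\ref{dyn}). For all but finitely many $t$, the set of links of $p^\eta(t)$ is eventually a fixed set $E_t$.

Pairs outside $E_t$ have distance at least $2$ in $p(t)$. If a pair in $E_t$ has distance $2$ in $p(t)$, then $F(p^\eta(t))\to\infty$ by (A2) and Lemma \ref{L-force}a. By Fatou's lemma this happens only on a null set of times. So for almost every $t$ the set of links of $p(t)$ is $E_t$, and $G_i(p^\eta(t))\to G_i(p(t))$ by (A1).

Put $g_i=G_i/(1+|G_i|)$. Then $g_i(p^\eta)\to g_i(p)$ strongly in $L^2$. We may therefore pass to the limit in $v_i^\eta\cdot g_i(p^\eta)=\|g_i(p^\eta)\|_*$, integrated over any measurable set of times. This gives (\ref{rule}) almost everywhere. \hfill qed

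\section{Admissibility of the screened influence}\label{A-adm}

We prove Lemma \ref{L-adm}. Let $\tau(r)$ be the tension of two agents at distance $r$ when no other agent is present. For $0<r<2$ it is positive, because the annuli on which $\chi'(z_i)$ and $\chi'(z_j)$ are positive overlap. Since $0\le\chi\le\frac12$,
\[
2^{-n}\tau(r_{ij})\le f_{ij}\le\tau(r_{ij}).
\]
Symmetry and invariance are clear from (\ref{screen}), and locality was shown in Section \ref{S-plane}.

\paragraph{Continuity for $0<r_{ij}<2$.}
Let $q=15/14$, so that $\chi'\in L^q(\RR)$. Let $r_{ij}$ range over a compact subset of $(0,2)$. The two unit circles then cross transversally, and there is $\beta>0$ such that the Jacobian $4r_{ij}h$ is bounded below on $\{0<z_i<\beta,\ 0<z_j<\beta\}$. On this set, changing variables to $(z_i,z_j)$ shows that $\chi'(z_i)\chi'(z_j)$ is bounded in $L^q$. Off this set one factor is bounded, and the other is in $L^q$ by polar coordinates.

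So the integrands in (\ref{screen}) are uniformly integrable, with supports in a bounded set. They converge almost everywhere along any convergent sequence of configurations. By Vitali's theorem, $f_{ij}$ and $\tau$ are finite and continuous for $0<r_{ij}<2$.

\paragraph{Continuity at $r_{ij}=0$.}
Let $r\le1$ and $\Delta=\rho_i-\rho_j$. Two circles cross exactly when $|\Delta|<r$. In that case Heron's formula gives
\[
\frac1h=\frac{2r}{\sqrt{((\rho_i+\rho_j)^2-r^2)(r^2-\Delta^2)}}\le\frac{2r}{\sqrt{r^2-\Delta^2}} .
\]
On the event that the discs exist, $1-\rho_i$ has density at most $Cs^{-7/8}$ at $s$. Hence $\Delta$ has density at most
\[
C\int_0^\infty s^{-7/8}(s+|\Delta|)^{-7/8}\,ds=C'|\Delta|^{-3/4}.
\]
Now (\ref{vertex}) gives $\tau(r)\le Cr^{1/4}$, which tends to $0$. This completes (A1).

\paragraph{Behavior as $r_{ij}\to2$.}
Let $r=2-s$ with $s\le\frac12$. With probability at least $cs^{1/4}$, both agents have discs of radius at least $1-s/4$, and then the circles cross. By (\ref{vertex}) and (\ref{height}), $\tau(2-s)\ge cs^{-1/4}\to\infty$.

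The ratio $f_{ij}/\tau(r_{ij})$ is a weighted average of $\prod_{k\ne i,j}(1-\chi(z_k))$ over the intersection of the unit discs about $p_i$ and $p_j$. As $p\to p^*$, this intersection shrinks to the midpoint of $p_i^*$ and $p_j^*$. Since $\chi$ is continuous, the ratio converges to the value of the product at that midpoint, which is at least $2^{-n}$. This proves (A2).

\paragraph{The energy.}
First replace $\chi$ by a smooth function that vanishes on $(-\infty,0]$. Let $Q(z)=\prod_k(1-\chi(z_k))$, and denote its partial derivatives by subscripts. Then
\[
\Phi=-\frac12\int\sum_jQ_j\,dx,\qquad \sigma_{ij}=\int Q_{ij}\,dx\quad(p_i\ne p_j).
\]
As a function of $x$, $Q_i$ has compact support. Therefore
\[
\nabla_{p_i}\Phi=-\int\sum_jQ_{ij}\,(x-p_i)\,dx,\qquad
0=\frac12\int\nabla_xQ_i\,dx=-\int\sum_jQ_{ij}\,(x-p_j)\,dx .
\]
Subtracting, the term $j=i$ cancels and we get $\nabla_{p_i}\Phi=-\sum_j\sigma_{ij}(p_j-p_i)=-G_i$. So the identity in (A3) holds in the smooth case, along every Lipschitz curve.

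Now choose such smooth functions $\chi_l$ with $0\le\chi_l'\le\chi'$ and $\chi_l'\to\chi'$ almost everywhere. Then $\chi_l'\to\chi'$ in $L^1$, and $\chi_l\to\chi$ uniformly. By polar coordinates, the corresponding energies converge uniformly to (\ref{energy}). So $\Phi$ is continuous, and $0\le\Phi\le n\pi/4$.

The corresponding tensions are at most $\tau(r_{ij})$, and they converge pointwise to $f_{ij}$ by dominated convergence. On a compact curve with a constant graph, the lengths of the links stay bounded away from $2$, so these tensions are uniformly bounded. A second use of dominated convergence gives (A3). \hfill qed

\end{document}
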